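\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the increasing hazard rate condition for two element
mixtures in natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifetime data often come from mixed populations, and mixing may destroy the
monotonicity of a hazard rate. Bar-Lev and Letac gave a sufficient condition
for a mixture of two members of a natural exponential family (NEF), generated
by a positive and twice differentiable density $s$ on $(a,\infty)$, to have a
nondecreasing hazard rate. We give a shorter proof of their result. The
mixture is a single member of the NEF generated by $s(x)\cosh(cx+d)$, and
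their condition says that this function is log concave. When the parameter
interval is unbounded above, we also show that the condition is necessary if
all the mixtures with the given pair $(c,d)$ are to have a nondecreasing
hazard rate. The normal, gamma and hyperbolic secant NEF's serve as examples.
\end{abstract}

\section{Introduction}

A population made of several types of components has a lifetime distribution
which is a mixture. It is well known in reliability theory that such a mixture
need not have an increasing hazard rate even if each type has one; see Gurland
and Sethuraman (1994). Positive results and methods for deciding the question
can be found in Lynch (1999), in Block et al.\ (2005) and in Block et al.\
(2012). Throughout, \textit{increasing} means nondecreasing.

This note concerns the sufficient condition of Bar-Lev and Letac (2012,
Proposition 2; we use the numbering of their arXiv version) for mixtures of
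two members of one natural exponential family (NEF). In Section 2 we restate
their result with the same hypotheses and prove it in two lines. Section 3
gives a converse for NEF's whose parameter interval is unbounded above, and
Section 4 contains three examples. Neither of these two sections is needed for
the proof. Its only other ingredient is the following classical fact, for
which see Barlow and Proschan (1965), Glaser (1980) or Bagnoli and Bergstrom
(2005). We include the standard argument by translation.

\begin{proposition}
\label{classical}
Let $f$ be a positive probability density on $(a,\infty)$, where
$-\infty\leq a<\infty$. If $\log f$ is concave, then the hazard rate
$h(x)=f(x)/\int_x^\infty f(t)dt$ is increasing.
\end{proposition}

\begin{proof}
We have
\begin{equation}
\frac{1}{h(x)}=\int_0^\infty\frac{f(x+t)}{f(x)}\,dt,  \label{shift}
\end{equation}
and the integrand is nonincreasing in $x$, because so is the increment
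$\log f(x+t)-\log f(x)$ of a concave function.
\end{proof}

\vspace{4mm}
The idea of our proof is that \textit{a mixture of two members of an NEF is
one member of another NEF}. If the first family is generated by $s$, the second
is generated by $s(x)\cosh(cx+d)$ for suitable $c$ and $d$. The logarithm of
this product is a sum, and the condition of Bar-Lev and Letac can be read off
from $(\log\cosh)''=1/\cosh^2$.

The original proof is itself short, and our gain is one of economy. That proof
also goes through log concavity, and the identity which turns two exponentials
into a hyperbolic cosine is taken from its last line. There, however, the
identity is used only after a differential inequality has been written for a
general mixing factor $R$, the expression $R''R-(R')^2$ has been evaluated,
and the result has been divided through and its square root taken. Factoring
before differentiating removes all of these steps. Likewise, (\ref{shift})
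replaces Glaser's integral formula for $(1/h)'$, which relies on the density
tending to zero at infinity.

\section{A short proof of the sufficient condition for a mixture of two
members of an NEF to have an increasing hazard rate}

Let $-\infty\leq a<\infty$ and let $s=e^{-b}$ be a positive, twice
differentiable function on $(a,\infty)$. Write
\begin{equation*}
L(\lambda)=\int_a^\infty e^{-\lambda x}s(x)dx,
\end{equation*}
and assume that the interior $\Lambda$ of the interval where $L$ is finite is
not empty. The NEF generated by $s$ consists of the densities
$e^{-\lambda x}s(x)/L(\lambda)$ with $\lambda\in\Lambda$. For
$\lambda_1<\lambda_2$ in $\Lambda$ and $0<p<1$, consider the mixture
\begin{equation}
f(x)=\left(p_1e^{-\lambda_1x}+p_2e^{-\lambda_2x}\right)s(x),\qquad
p_1=\frac{p}{L(\lambda_1)},\quad p_2=\frac{1-p}{L(\lambda_2)},  \label{mix}
\end{equation}
and set
\begin{equation}
\lambda=\frac{\lambda_1+\lambda_2}{2},\qquad
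c=\frac{\lambda_2-\lambda_1}{2},\qquad d=\log\sqrt{p_1/p_2}.  \label{par}
\end{equation}

\begin{proposition}[Bar-Lev and Letac]
\label{main}
Suppose that $b$ is convex and let $T=1/\sqrt{b''}$, with $T=\infty$ where
$b''=0$. If
\begin{equation}
cT(x)\leq\cosh(cx+d)\quad\text{for all }x>a,  \label{P}
\end{equation}
then the mixture (\ref{mix}) has an increasing hazard rate.
\end{proposition}

\begin{proof}
Taking the geometric mean of the two terms in (\ref{mix}) out as a factor, we
get
\begin{equation}
f(x)=2\sqrt{p_1p_2}\;e^{-\lambda x}\,s(x)\cosh(cx+d).  \label{fact}
\end{equation}
Therefore, by (\ref{P}),
\begin{equation}
(\log f)''(x)=\frac{c^2}{\cosh^2(cx+d)}-b''(x)\leq 0,  \label{curv}
\end{equation}
and Proposition \ref{classical} applies.
\end{proof}

\vspace{4mm}\noindent\textbf{Remarks on smoothness and on strict
monotonicity.} The equality in (\ref{curv}) shows that (\ref{P}) is equivalent
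to the log concavity of
\begin{equation*}
u(x)=s(x)\cosh(cx+d).
\end{equation*}
In this form the result needs no derivative: for any positive $s$ such that
$u$ is log concave, (\ref{fact}) and Proposition \ref{classical} give an
increasing hazard rate.

The conclusion cannot be improved to strict monotonicity. Take $a=0$,
$s(x)=1/\cosh x$, $\lambda_1=0$ and $\lambda_2=2$, and choose $p$ so that
$p_1=p_2$. Then $c=1$, $d=0$ and $T(x)=\cosh x$, so that (\ref{P}) holds. By
(\ref{fact}) we have $f(x)=e^{-x}$, whose hazard rate is constant.

\section{A converse for NEF's with a parameter interval unbounded above}

Formula (\ref{fact}) explains why (\ref{P}) involves only two of the three
parameters $(\lambda,c,d)$: the third one is the natural parameter of the NEF
generated by $u$. Indeed, fix $c>0$ and $d$ real. For each $\lambda$ such that
$\lambda\pm c\in\Lambda$, the relations (\ref{par}) determine $\lambda_1$,
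$\lambda_2$ and a unique $p\in(0,1)$, and the corresponding mixture
$f_\lambda$ is proportional to $e^{-\lambda x}u(x)$. Denote its hazard rate by
$h_\lambda$.

We now show that no weaker condition on $(c,d)$ alone can replace (\ref{P})
when $\Lambda$ is unbounded above. This is always so if $a$ is finite, and in
particular for lifetime distributions. The proof applies to (\ref{shift}) the
usual expansion of a Laplace transform at infinity (Watson's lemma).

\begin{proposition}
\label{converse}
Let $s=e^{-b}$ be as in Section 2, assume that $\sup\Lambda=\infty$, and fix
$c>0$ and $d$ real. Then $h_\lambda$ is increasing for every $\lambda$ with
$\lambda\pm c\in\Lambda$ if and only if $b''>0$ and (\ref{P}) holds.
\end{proposition}

\begin{proof}
$\Leftarrow$. This is Proposition \ref{main}.

$\Rightarrow$. Fix $x>a$ and write
\begin{equation*}
\frac{u(x+t)}{u(x)}=1+\frac{u'(x)}{u(x)}\,t+r(t),\qquad t\geq0.
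\end{equation*}
Since $u''(x)$ exists, there are $K,\delta>0$ such that $|r(t)|\leq Kt^2$ on
$[0,\delta]$. Choose $\lambda_0>0$ with $\lambda_0\pm c\in\Lambda$. Then
$M=\int_0^\infty e^{-\lambda_0t}|r(t)|dt$ is finite, and for
$\lambda\geq\lambda_0$ formula (\ref{shift}) gives
\begin{equation*}
\left|\frac{1}{h_\lambda(x)}-\frac{1}{\lambda}
-\frac{u'(x)}{\lambda^2u(x)}\right|
=\left|\int_0^\infty e^{-\lambda t}r(t)dt\right|
\leq\frac{2K}{\lambda^3}+Me^{-(\lambda-\lambda_0)\delta}.
\end{equation*}
Hence
\begin{equation*}
\frac{u'(x)}{u(x)}=\lim_{\lambda\to\infty}
\left(\frac{\lambda^2}{h_\lambda(x)}-\lambda\right).
\end{equation*}
Thus $u'/u$ is a pointwise limit of nonincreasing functions, and so it is
nonincreasing. This means that $b''(x)\geq c^2/\cosh^2(cx+d)$ for all $x>a$.
\end{proof}

\vspace{4mm}\noindent
The proposition concerns the whole family $(f_\lambda)$. It does not assert
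that (\ref{P}) is necessary for one given mixture.

\section{Applications to NEF's with quadratic variance functions (normal,
gamma and hyperbolic secant NEF's)}

All three families are considered by Bar-Lev and Letac. We indicate how they
are handled from the present point of view.\bigskip

\textbf{Example 1:} \textit{The normal NEF}

Let $s(x)=e^{-x^2/2\sigma^2}$, with $a=-\infty$ and $\Lambda=\mathbb{R}$. Since
$T=\sigma$, condition (\ref{P}) reduces to $c\sigma\leq1$. The mixture
therefore has an increasing hazard rate for every $p$ when
$\lambda_2-\lambda_1\leq2/\sigma$, as is known from Block et al.\ (2005). If
$\lambda_2-\lambda_1>2/\sigma$, the property fails for some $p$. This follows
from Proposition \ref{converse}, since changing $\lambda$ with $c$ and $p$
fixed only translates the mixture.\bigskip

\textbf{Example 2:} \textit{The gamma NEF}

Let $s(x)=x^{\alpha-1}$ with $\alpha>1$, so that $a=0$, $\Lambda=(0,\infty)$
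and $T(x)=x/\sqrt{\alpha-1}$. With $y=cx+d$, condition (\ref{P}) reads
$y-\sqrt{\alpha-1}\cosh y\leq d$ for $y>d$, and this inequality is automatic
for $y\leq d$. Its left side is maximal when $\sinh y=1/\sqrt{\alpha-1}$.
Hence (\ref{P}) is equivalent to
\begin{equation*}
d\geq\log\frac{1+\sqrt{\alpha}}{\sqrt{\alpha-1}}-\sqrt{\alpha}.
\end{equation*}
As $e^{2d}=p\lambda_1^\alpha/((1-p)\lambda_2^\alpha)$, the mixture has an
increasing hazard rate whenever
\begin{equation*}
\left(\frac{\lambda_2}{\lambda_1}\right)^\alpha\leq\frac{p}{1-p}\cdot
\frac{\sqrt{\alpha}-1}{\sqrt{\alpha}+1}\,e^{2\sqrt{\alpha}}.
\end{equation*}
(This constant differs from the one printed in Proposition 3 of the arXiv
version of their paper.)\bigskip

\textbf{Example 3:} \textit{The hyperbolic secant NEF}

Let $s(x)=1/(2\cosh\frac{\pi x}{2})$, with $a=-\infty$ and
$\Lambda=(-\frac{\pi}{2},\frac{\pi}{2})$. Bar-Lev and Letac show, by a lemma
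comparing two hyperbolic cosines, that (\ref{P}) never holds here. Since
$c<\pi/2$, the equality in (\ref{curv}) gives at once
\begin{equation*}
(\log f)''(x)=\frac{c^2}{\cosh^2(cx+d)}
-\frac{(\pi/2)^2}{\cosh^2(\pi x/2)}>0
\end{equation*}
on some half line $(x_0,\infty)$. For each $t>0$ the integrand in
(\ref{shift}) is then strictly increasing in $x>x_0$. Thus not only does
(\ref{P}) fail, but every mixture (\ref{mix}) in this NEF has a hazard rate
which is ultimately strictly decreasing.

\end{document}
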